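\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Regret Analysis of Thompson Sampling\\ for Gaussian Entropic Risk Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a risk-averse multi-armed bandit, the learner seeks the least risky arm. Ang, Lim and Chang (2021) proposed the Thompson sampling algorithm ERTS for Gaussian arms under entropic risk and stated a logarithmic regret bound for it. We give a short, self-contained proof of this bound. The hard step, which controls underestimation of the optimal arm, is reduced to the Cauchy--Schwarz inequality and two moment generating functions. It needs no tail lower bounds and no case analysis. The original statement requires one correction: the optimal arm must have variance at most one. We prove the bound, with the original constant, on all such instances, and we show that ERTS has polynomial regret on all others.
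\end{abstract}

\section{Introduction}

The multi-armed bandit is the basic model of learning from one's own decisions. A learner repeatedly pulls one of $K$ arms and sees a random reward from that arm alone. Thompson sampling \citep{thompson} draws plausible parameters for every arm from a posterior distribution and pulls the arm whose draw looks best.

The main difficulty in analysing this rule is that the optimal arm may start with unlucky rewards. If its draw then looks good only with probability $p$, the learner may waste about $1/p-1$ rounds before returning to it. One must bound the expectation of these odds. The usual method bounds the posterior tail from below and integrates the reciprocal against the law of the data. In a risk-averse problem both the mean and the variance can be unlucky, and the calculation grows accordingly.

This paper bounds the odds without estimating the tail. The result is a short proof of the main theorem of \citet[Theorem~1]{ang}, the regret bound for Entropic Risk Thompson Sampling (ERTS). That theorem is stated for variances up to some $\sigma_{\max}^2>1$, and in this generality it is false. We prove it on exactly the instances where it is true.

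\subsection{Related Work}

\citet{agrawal} reduced the regret of Thompson sampling to the expected odds described above; see also \citet[Theorem~36.2]{lattimore}. \citet{zhu} introduced the Gaussian and Gamma sampler used by ERTS, for mean-variance bandits with all variances at most one. \citet{czt} adapted it to CVaR and introduced a parameter $\xi$ that divides the gap between the mean and the variance. \citet{shah} used the same sampler for the Sharpe ratio. \citet{baudry} gave a general analysis of randomised policies, which covers a modified form of Thompson sampling and takes upper and lower bounds on posterior tails as input. \citet{changtan} and \citet{chang26} treated general risk functionals, including entropic risk, with different algorithms based on Dirichlet weights. In the risk-neutral setting, \citet{fan} showed that understating the reward variance causes polynomial regret, and \citet{guo} gave the exact exponent for two arms.

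The closest analyses are those of \citet{zhu} and \citet{ang}, which together form the only earlier argument for the ERTS bound that we know. It divides the data of the optimal arm into four regions, according to the signs of the errors in the empirical mean and variance. It then uses median estimates and the anti-concentration calculations in the supplement of \citet{zhu}. \citet{shah} also work with four regions.

We keep the reduction of \citet{agrawal}, the factorisation into mean and variance of \citet{zhu}, and the $\xi$-split of \citet{czt}. We replace the four regions and the calculations behind them. The replacement also has antecedents. Restricting the denominator of a posterior probability to a fixed set near the truth is classical \citep{schwartz,ghosal}, and \citet{korda} used this idea for Thompson sampling. Moving an expectation inside the reciprocal of an integral by convexity is a device of PAC-Bayesian theory \citep{audibert}.

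\subsection{Contributions}

\begin{itemize}
\item \textbf{A simpler proof.} We bound expected posterior odds by expected ratios of the posterior density at two fixed points (Lemma~\ref{lem:odds}). Normalising constants cancel in these ratios, so their expectations are moment generating functions. The proof of the regret bound quotes no result on bandits. It uses only the joint law of the Gaussian sample mean and variance, Cauchy--Schwarz, and Chernoff bounds.
\item \textbf{The exact range of the bound.} The bound holds if the optimal arm has variance at most one, whatever the other variances are (Theorem~\ref{thm:upper}). It fails otherwise (Theorem~\ref{thm:lower}). Rescaling the rewards restores logarithmic regret under any known variance bound (Remark~\ref{rem:scale}).
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:alg} describe the problem and the algorithm. Section~\ref{sec:bounds} states the results, Section~\ref{sec:outline} explains the ideas, and Section~\ref{sec:conc} concludes. Appendix~A contains the complete proofs.

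\section{Problem Formulation}\label{sec:problem}

\begin{definition}
The \emph{entropic risk} of a reward $X$ at level $\gamma>0$ is $\ER_\gamma(X)=\gamma^{-1}\log\EE[e^{-\gamma X}]$.
\end{definition}

There are $K\ge2$ arms. Arm $i$ gives independent $\cN(\mu_i,\sigma_i^2)$ rewards with $\sigma_i>0$, so its entropic risk is $\ER_i=-\mu_i+\gamma\sigma_i^2/2$. As in \citet{ang}, arm $1$ is the unique arm of least risk, and $\Delta_i=\ER_i-\ER_1>0$ for $i\ge2$. Let $A_t$ be the arm pulled in round $t$, and let $T_{i,n}$ count the pulls of arm $i$ in rounds $1,\dots,n$. The regret is
\[
\cR_n=\sum_{i=2}^K\Delta_i\,\EE[T_{i,n}].
\]

We regard the infinite reward sequence $X_{i,1},X_{i,2},\dots$ of each arm as drawn in advance, with the $s$th pull revealing $X_{i,s}$. Put
\[
\hat\mu_{i,s}=\frac1s\sum_{k=1}^sX_{i,k},\qquad S_{i,s}=\sum_{k=1}^s(X_{i,k}-\hat\mu_{i,s})^2 .
\]
Finally, let $h(x)=\frac12(x-1-\log x)$ for $x>0$, with $h(\infty)=\infty$, and let $h_+^{-1}$ be the inverse of $h$ on $[1,\infty)$.

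\section{The ERTS Algorithm}\label{sec:alg}

ERTS pulls each arm once. In every round $t>K$ it then does the following.
\begin{enumerate}
\item For each arm $i$, with $s=T_{i,t-1}$, it draws independently a mean and a precision,
\[
\theta_{i,t}\sim\cN\Big(\hat\mu_{i,s},\frac1s\Big),\qquad
\kappa_{i,t}\sim\mathrm{Gamma}\Big(\frac{s+1}2,\frac{1+S_{i,s}}2\Big),
\]
where the Gamma parameters are the shape and the rate.
\item It pulls the arm with the smallest \emph{index} $Y_{i,t}=-\theta_{i,t}+\gamma/(2\kappa_{i,t})$.
\end{enumerate}
This is Algorithm~2 of \citet{ang}, with its recursive updates from $\alpha=\beta=\frac12$ written in closed form. Equivalently,
\begin{equation}\label{eq:rep}
\theta_{i,t}=\hat\mu_{i,s}+\frac{Z}{\sqrt s},\qquad \kappa_{i,t}=\frac{W}{1+S_{i,s}},
\end{equation}
with fresh independent variables $Z\sim\cN(0,1)$ and $W\sim\chi^2_{s+1}$.

\section{Regret Bound for ERTS and a Lower Bound}\label{sec:bounds}

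\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\gamma>0$ and $\xi\in(0,1)$, and suppose that $\sigma_1^2\le1$. Then ERTS satisfies
\[
\limsup_{n\to\infty}\frac{\cR_n}{\log n}\le\sum_{i=2}^KR_i\Delta_i,
\qquad
R_i=\max\Big\{\frac{2}{\xi^2\Delta_i^2},\ \frac1{h(r_i(\xi))}\Big\},
\]
where
\[
r_i(\xi)=\frac{\gamma\sigma_i^2}{\gamma\sigma_i^2-2(1-\xi)\Delta_i}
\]
if the denominator is positive, and $r_i(\xi)=\infty$ otherwise. Moreover, for each $i\ge2$ the number
\[
\xi_\gamma=1-\frac{\gamma\sigma_i^2}{2\Delta_i}\Big(1-\frac1{h_+^{-1}(\Delta_i^2/2)}\Big)
\]
satisfies $0<1-\xi_\gamma\le\gamma\sigma_i^2/\sqrt2$, so $\xi_\gamma\to1^-$ as $\gamma\to0^+$. Whenever $\xi_\gamma\in(0,1)$, we have $1/h(r_i(\xi_\gamma))\le2/(\xi_\gamma^2\Delta_i^2)$.
\end{theorem}

\begin{remark}
The constant $R_i$ is that of \citet{ang}. Their formula is undefined when the denominator of $r_i(\xi)$ is not positive. Our convention then leaves only the first entry of the maximum, which is the strongest reading. The condition $\xi_\gamma\in(0,1)$ is implicit in their statement. It is not automatic: if $\sigma_i=\sigma_1$, then $\xi_\gamma\to-\infty$ as $\gamma\to\infty$.
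\end{remark}

\begin{remark}\label{rem:scale}
Suppose we know only that $\sigma_1\le\sigma_{\max}$. Run ERTS on the rewards divided by $\sigma_{\max}$, with risk level $\gamma\sigma_{\max}$. This divides every risk and every gap by $\sigma_{\max}$ and leaves $r_i(\xi)$ unchanged. Theorem~\ref{thm:upper} applies to the rescaled problem. In the original units it gives the same regret bound with $2\sigma_{\max}^2/(\xi^2\Delta_i^2)$ as the first entry of $R_i$.
\end{remark}

The next result shows that Theorem~\ref{thm:upper} covers every instance on which its regret bound is true. It plays no part in the proof of that theorem.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\gamma>0$. On every instance with $\sigma_1^2>1$, ERTS satisfies
\[
\liminf_{n\to\infty}\frac{\log\cR_n}{\log n}\ge1-\frac1{\sigma_1^2}>0 .
\]
\end{theorem}

\begin{remark}
\citet{ang} also assert that $\sum_iR_i\Delta_i$ is an asymptotic lower bound on $\cR_n/\log n$ for every consistent policy. This cannot hold for all $\xi$, since $R_i\to\infty$ as $\xi\to0$, while the policy of Remark~\ref{rem:scale} has logarithmic regret on their whole class. Their argument compares the perturbed arm with arm $i$ where a comparison with arm $1$ is needed. We make no claim of asymptotic optimality.
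\end{remark}

\section{Proof Outlines for Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{sec:outline}

\emph{Theorem~\ref{thm:upper}.} Fix a threshold slightly above $\ER_1$. When arm $i\ge2$ is pulled, either its index is below the threshold or all indices are above it. Chernoff bounds limit rounds of the first kind to about $R_i\log n$. Rounds of the second kind are controlled by the expected odds against arm $1$ falling below the threshold.

To bound these odds, treat the mean and the precision separately. Let $f$ be the sampling density of one of them after $s$ rewards. Cauchy--Schwarz reduces the task to computing $\EE[f(x)/f(y)]$, where $x$ is a bad value and $y$ lies in an interval of good values that we may choose. The logarithm of this ratio is affine in $\hat\mu_{1,s}$ or in $S_{1,s}$, so the expectation is explicit. If the interval lies strictly between the true parameter and the bad values, the expectation decays geometrically in $s$. One calculation thus covers lucky and unlucky data and every $s\ge1$.

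\medskip\noindent
\emph{Theorem~\ref{thm:lower}.} We adapt the mechanism of \citet{fan} and \citet{guo}. A first reward near $-\sqrt{2\log n}$ hides arm $1$ for $n$ rounds, because the sampler adds noise of variance only one. Such a reward has probability about $n^{-1/\sigma_1^2}$.

\section{Conclusion}\label{sec:conc}

The regret bound for ERTS holds exactly when the optimal arm has variance at most one, and the Gaussian and chi-squared moment generating functions supply every distributional estimate in its proof. Lemma~\ref{lem:odds} does not depend on the Gaussian model. It may therefore shorten other analyses of Thompson sampling with conjugate priors, where the logarithm of a density ratio is again affine in the sufficient statistics.

\appendix
\section*{Appendix A.}

We use the following textbook facts. The variables $\hat\mu_{i,s}\sim\cN(\mu_i,\sigma_i^2/s)$ and $S_{i,s}\sim\sigma_i^2\chi^2_{s-1}$ are independent, where $\chi_0^2=0$. Their moment generating functions are
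\begin{equation}\label{eq:mgf}
\EE\,e^{\lambda(\hat\mu_{i,s}-\mu_i)}=e^{\lambda^2\sigma_i^2/(2s)}\quad(\lambda\in\mathbb R),\qquad
\EE\,e^{\lambda S_{i,s}/2}=(1-\lambda\sigma_i^2)^{-(s-1)/2}\quad(\lambda\sigma_i^2<1).
\end{equation}
The corresponding Chernoff bounds, for $Z\sim\cN(0,1)$, $z\ge0$ and $0<r'\le1\le r$, are
\begin{equation}\label{eq:chernoff}
\PP(Z\ge z)\le e^{-z^2/2},\qquad
\PP(\chi_k^2\ge kr)\le e^{-kh(r)},\qquad
\PP(\chi_k^2\le kr')\le e^{-kh(r')}.
\end{equation}

For $\eps>0$, define the threshold
\[
c=\ER_1+(1+\gamma/2)\eps .
\]
Let $p_{i,s}>0$ be the probability, given the rewards, that an index drawn from $(\hat\mu_{i,s},S_{i,s})$ is at most $c$. We begin with a form of the reduction of \citet{agrawal}.

\begin{lemma}\label{lem:split}
For every $i\ge2$,
\begin{equation}\label{eq:split}
\EE[T_{i,n}]\le1+\sum_{s\ge1}\EE\Big[\frac1{p_{1,s}}-1\Big]+\sum_{s\ge1}\EE\min\{1,np_{i,s}\}.
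\end{equation}
\end{lemma}

\begin{proof}
Condition on all reward sequences, and let $\PP_t$ condition also on the rounds before $t$. If $A_t=i$ with $K<t\le n$, then either all indices exceed $c$, or $Y_{i,t}\le c$.

Write $p=p_{1,T_{1,t-1}}$ and $w=\PP_t(Y_{j,t}>c\text{ for all }j\ge2)$. The indices are independent under $\PP_t$, so $\PP_t(A_t=1)\ge pw$ and
\[
\PP_t(\text{all indices exceed }c)=(1-p)w\le(1/p-1)\,\PP_t(A_t=1).
\]
Sum over $t$ and take expectations. Each value of $T_{1,t-1}$ occurs in at most one round with $A_t=1$, which gives the first sum.

For each $s$, the number of rounds with $A_t=i$, $T_{i,t-1}=s$ and $Y_{i,t}\le c$ is at most one. Given the rewards, its mean is also at most $np_{i,s}$. This gives the second sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $i\ge2$ and a small $\eps>0$. By Lemma~\ref{lem:opt} below, the first sum in \eqref{eq:split} is finite. By Lemma~\ref{lem:sub}, the second is at most $(\log n)/J_\eps+O(1)$, where $J_\eps\to1/R_i$ as $\eps\to0$. Letting $n\to\infty$ and then $\eps\to0$ gives $\limsup_n\EE[T_{i,n}]/\log n\le R_i$. Multiply by $\Delta_i$ and sum over $i$.

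For the claims about $\xi_\gamma$, let $x=h_+^{-1}(\Delta_i^2/2)>1$. Then
\[
\frac{\Delta_i^2}2=h(x)=\frac12\int_1^x\Big(1-\frac1t\Big)dt\ge\frac12\int_1^x\Big(1-\frac1t\Big)\frac{dt}{t^2}=\frac14\Big(1-\frac1x\Big)^2,
\]
so $0<1-\xi_\gamma\le\gamma\sigma_i^2/\sqrt2$. Substitution gives $r_i(\xi_\gamma)=x$. Hence $1/h(r_i(\xi_\gamma))=2/\Delta_i^2$, which is at most $2/(\xi_\gamma^2\Delta_i^2)$ when $\xi_\gamma\in(0,1)$.
\end{proof}

\begin{lemma}[Odds from density ratios]\label{lem:odds}
Let $f$ be a random probability density on $\mathbb R$. Let $G$ be a fixed Borel set, and let $B\subseteq G$ be a fixed interval of length $0<|B|<\infty$ on which $f>0$. Then $p=\int_Gf$ satisfies
\[
\EE\Big[\frac1p-1\Big]\le\frac1{|B|}\,\sup_{y\in B}\int_{G^c}\EE\Big[\frac{f(x)}{f(y)}\Big]dx .
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $|B|^2\le\int_Bf\cdot\int_B1/f\le p\int_B1/f$. Since $1-p=\int_{G^c}f$,
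\[
\frac{1-p}p\le\frac1{|B|^2}\int_B\int_{G^c}\frac{f(x)}{f(y)}\,dx\,dy .
\]
Take expectations and apply Tonelli's theorem.
\end{proof}

\begin{lemma}[The first sum in \eqref{eq:split}]\label{lem:opt}
If $\sigma_1^2\le1$, then $\sum_{s\ge1}\EE[1/p_{1,s}-1]<\infty$ for every $\eps>0$.
\end{lemma}

\begin{proof}
We omit the arm subscript $1$. Put $a=1/(\sigma^2+\eps)$. For a draw $(\theta,\kappa)$ based on $s$ rewards, let
\[
u_s=\PP(\mu-\theta\le\eps\mid\hat\mu_s),\qquad v_s=\PP(\kappa\ge a\mid S_s).
\]
These two events together force the index to be at most $c$, so $p_s\ge u_sv_s$. As $\hat\mu_s$ and $S_s$ are independent, $\EE[1/p_s]\le\EE[1/u_s]\,\EE[1/v_s]$. It suffices to bound each factor by $1+C\rho^s$ for all $s\ge1$, with constants $C<\infty$ and $\rho<1$.

\emph{The mean.} Given the rewards, $\mu-\theta$ has density $f(x)\propto\exp(-s(x+\hat\mu_s-\mu)^2/2)$. Take $G=(-\infty,\eps]$ and $B=[\eps/3,2\eps/3]$. For $x>\eps$ and $y\in B$, \eqref{eq:mgf} gives
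\[
\EE\Big[\frac{f(x)}{f(y)}\Big]
=\exp\Big(-\frac s2(x^2-y^2)+\frac{s\sigma^2}2(x-y)^2\Big)
\le e^{-sy(x-y)}\le e^{-s\eps x/9}.
\]
The first inequality is our only use of $\sigma^2\le1$. The second uses $y\ge\eps/3$ and $x-y\ge x/3$. By Lemma~\ref{lem:odds},
\[
\EE[1/u_s]\le1+27\eps^{-2}e^{-s\eps^2/9}.
\]

\emph{The precision.} Given the rewards, $\kappa$ has density $f(x)\propto x^{(s-1)/2}e^{-x(1+S_s)/2}$ on $(0,\infty)$. Take $G=[a,\infty)$, and fix a closed interval $B\subset(a,1/\sigma^2)$ of positive length. Then $\delta=\min_{y\in B}(y-a)(1-\sigma^2y)$ is positive. For $0<x<a$ and $y\in B$, \eqref{eq:mgf} with $\lambda=y-x<1/\sigma^2$ gives
\[
\EE\Big[\frac{f(x)}{f(y)}\Big]
=e^{(y-x)/2}\Big(\frac{x}{y\,(1-\sigma^2(y-x))}\Big)^{(s-1)/2}.
\]
The denominator equals $x+(y-x)(1-\sigma^2y)\ge x+\delta$, so the fraction is at most $a/(a+\delta)$. By Lemma~\ref{lem:odds},
\[
\EE[1/v_s]\le1+\frac{a\,e^{1/(2\sigma^2)}}{|B|}\Big(\frac a{a+\delta}\Big)^{(s-1)/2}.\qedhere
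\]
\end{proof}

\begin{lemma}[The second sum in \eqref{eq:split}]\label{lem:sub}
Fix $i\ge2$. For all small $\eps>0$ there are constants $J_\eps>0$ and $C_\eps<\infty$, with $J_\eps\to1/R_i$ as $\eps\to0$, such that for all $n\ge1$,
\[
\sum_{s\ge1}\EE\min\{1,np_{i,s}\}\le\frac{\log n}{J_\eps}+C_\eps .
\]
\end{lemma}

\begin{proof}
Let $b=\max\{0,\ \sigma_i^2-2(1-\xi)\Delta_i/\gamma\}$, so that $r_i(\xi)=\sigma_i^2/b$. For $2\eps<\min\{\xi\Delta_i,\ \sigma_i^2-b\}$, put
\[
J_\eps=\min\Big\{\frac{(\xi\Delta_i-2\eps)^2}2,\ h\Big(\frac{\sigma_i^2-\eps}{b+\eps}\Big)\Big\}.
\]
This is positive and tends to $1/R_i$. Consider the event
\[
D_s=\{\hat\mu_{i,s}\le\mu_i+\eps,\ \ 1+S_{i,s}\ge(s+1)(\sigma_i^2-\eps)\}.
\]
The threshold it imposes on $S_{i,s}/((s-1)\sigma_i^2)$ tends to $1-\eps/\sigma_i^2<1$. So \eqref{eq:chernoff} shows that $\PP(D_s^c)$ decays exponentially in $s$.

If $\theta<\mu_i+\xi\Delta_i-\eps$ and $1/\kappa>b+\eps$, then
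\[
-\theta+\frac\gamma{2\kappa}>\ER_i-\xi\Delta_i-(1-\xi)\Delta_i+(1+\gamma/2)\eps=c .
\]
On $D_s$, a union bound with \eqref{eq:rep} and \eqref{eq:chernoff} therefore gives
\[
p_{i,s}\le\PP\big(Z\ge\sqrt s\,(\xi\Delta_i-2\eps)\big)+\PP\Big(\chi^2_{s+1}\ge(s+1)\frac{\sigma_i^2-\eps}{b+\eps}\Big)\le2e^{-sJ_\eps}.
\]
Hence the sum in the lemma is at most
\[
\sum_{s\ge1}\PP(D_s^c)+\int_0^\infty\min\{1,2ne^{-sJ_\eps}\}\,ds
=\sum_{s\ge1}\PP(D_s^c)+\frac{1+\log(2n)}{J_\eps}.\qedhere
\]
\end{proof}

This completes the proof of the regret bound. It remains to show that its hypothesis is necessary.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For every arm $j$, count $s$ and round $t$, draw an independent pair $(Z,W)$ in advance. Let $Y_{j,s,t}$ be the index that it produces through \eqref{eq:rep}. We may take the index of arm $j$ in round $t$ to be $Y_{j,T_{j,t-1},t}$. The law of $Y_{j,s,t}$ does not depend on $t$, and the arrays of different arms are independent.

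By \eqref{eq:chernoff}, the vector $(\hat\mu_{j,s},\,Z/\sqrt s,\,(1+S_{j,s})/s,\,W/s)$ lies outside any fixed neighbourhood of $(\mu_j,0,\sigma_j^2,1)$ with probability exponentially small in $s$. So $\PP(Y_{j,s,1}>\ER_j+1)$ decays exponentially. By dominated convergence, there is a constant $M$ with
\[
\sum_{j\ge2}\sum_{s\ge1}(K+1)s\,\PP(Y_{j,s,1}>M)\le\frac12 .
\]
Thus the event
\[
F=\{Y_{j,s,t}\le M\text{ for all }j\ge2,\ s\ge1,\ t\le(K+1)s\}
\]
has probability at least $1/2$.

Let $H_n=\{Y_{1,1,t}>M\text{ for all }t\le n\}$ and $z_n=\sqrt{2\log(2n)}$. The event $H_n$ is independent of $F$. It occurs if $X_{1,1}\le-M-z_n$ and the $n$ variables $Z$ involved are all at most $z_n$. By \eqref{eq:chernoff} and a union bound,
\[
\PP(H_n)\ge\tfrac12\,\PP(X_{1,1}\le-M-z_n)\ge n^{-1/\sigma_1^2-o(1)}.
\]
The last step integrates the density of $X_{1,1}$ over $[-M-z_n-1,\,-M-z_n]$.

On $F\cap H_n$, arm $1$ is pulled only once in the first $n$ rounds. Indeed, suppose it has been pulled once before a round $t\in(K,n]$. The other arms share $t-2$ pulls, so one of them has a count $s\ge(t-2)/(K-1)$. Then $t\le(K-1)s+2\le(K+1)s$, so that arm has index at most $M$, while arm $1$ has index above $M$. Hence arm $1$ is not pulled in round $t$. It follows that
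\[
\cR_n\ge(n-1)\,\PP(F)\,\PP(H_n)\min_{i\ge2}\Delta_i\ge n^{1-1/\sigma_1^2-o(1)}.\qedhere
\]
\end{proof}

\end{document}
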